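\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\CC}{{\mathbb{C}}}
\newcommand{\tr}{\operatorname{tr}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Zeros of the costate]{How early can the costate vanish on an interval? The sharp exponent for scalar delay Mayer problems with a time-invariant linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a Mayer problem with a scalar state and maximal delay $r$, whose linearization along the optimal process is a time-invariant operator $L$ with $r\Vert L\Vert\le K$. A costate which is nonzero at the final time never vanishes on an interval of length $r$. We prove that, as $K\to\infty$, it has only finitely many zeros outside a terminal layer of length $rK^{(\kappa+o(1))K}$, where $\kappa\in(8/9,1]$ is defined by an extremal problem. We construct examples showing that $\kappa$ is the exact exponent: at a distance $rK^{(\kappa-o(1))K}$ from the final time, the costate can vanish on any fixed proper fraction of a delay interval, or equal there a positive multiple of any prescribed smooth function. In any dimension we obtain an upper bound with exponent $3/2$, for terminal covectors which are not too close to a proper subspace.
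\end{abstract}

\maketitle
\noindent
{\bf Key words:} optimal control; Pontryagin principle; functional differential equation; costate; singular arc.\\
{\bf MSC2020:} 49K21, 34K06, 34K35.

\section{Introduction}
This paper is about the costates of the following Mayer problem, taken in the form studied by Blot and Kon\'e \cite{BK}.
\[
\left.
\begin{array}{rl}
{\rm Maximize} & g^0(x(T))\\
{\rm subject\ to} & x'(t)=f(t,x_t,u(t)),\quad u(t)\in U,\quad x_0=\phi,\\
 & g^j(x(T))\ge 0\quad (1\le j\le n_i),\\
 & g^j(x(T))=0\quad (n_i<j\le n_i+n_e).
\end{array}
\right\}({\mathfrak M})
\]
The state has values in $\R^n$, $x_t$ is its history on $[t-r,t]$, and the controls are piecewise continuous. As in \cite{BK}, $f$ and $D_2f$ are continuous, $D_2f$ is bounded on bounded sets, and the $g^j$ are of class $C^1$. We add one hypothesis, which concerns the optimal process $(\overline x,\overline u)$:
\begin{equation}\label{TI}
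D_2f(t,\overline x_t,\overline u(t))=L\quad\text{does not depend on }t\in[0,T].
\end{equation}
It holds for instance when $f(t,\psi,u)=L\psi+h(t,u)$.

The Pontryagin principle \cite[Theorem 4.1]{BK} provides a costate $p$ such that $\overline u(t)$ maximizes $p(t)f(t,\overline x_t,\cdot)$. This says nothing when $p(t)=0$, so one wants to know how large the zero set of $p$ can be. The qualification condition of Michel gives $p(T)\ne0$. Under this condition, two further conclusions are stated in \cite{BK}:
\begin{enumerate}
\item[(A1)] $p$ has no zero in some neighborhood of $T$;
\item[(A2)] $p$ does not vanish identically on any window $[t,\min\{t+r,T\}]$.
\end{enumerate}
Can the window in (A2) be shortened? Can (A1) be extended, up to finitely many exceptions, to the times which are far from $T$?

We answer these questions when $n=1$ and \eqref{TI} holds. Let $r\Vert L\Vert\le K$, with $K$ large. There is an absolute constant $\kappa\in(8/9,1]$ such that the answer changes at the distance
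\[
r\,K^{(\kappa+o(1))K}
\]
from the final time. Farther from $T$, the costate has finitely many zeros (Theorem \ref{upper}). If $\kappa$ is replaced by any smaller number, the window in (A2) cannot be shortened by any fixed factor, and on such a shorter window the zero set of $p$ can be any closed set (Theorem \ref{lower}). We characterize $\kappa$ by an extremal problem, but we do not compute it in closed form. Theorem \ref{dim} extends the upper bound to every dimension, with the exponent $3/2$ and under a condition on $p(T)$. Restrictions of this kind are needed, since (A2) itself can fail without them (Remark \ref{need}).

The closest earlier results that we know are about solutions which vanish on a whole delay interval, and hence forever. Such solutions exist for time-dependent scalar equations \cite{WY}; see also \cite[Example 8.1]{Kr}. For time-invariant systems, a row vector times the fundamental matrix can vanish in this way. This is the pointwise degeneracy of Popov \cite{Po} and Zverkin \cite{Zv}; see \cite{Ko} for more recent work. The theorem of Henry \cite{He}, made sharp by Verduyn Lunel \cite{VL}, bounds the extinction time in terms of $n$ and $r$ alone. Our question differs in that the costate comes back to life after the interval where it vanishes, so these results do not apply. The critical time then depends on the size of $L$, and does so superexponentially. We know of no earlier estimate of this time, from above or from below.

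The upper bound combines Taylor's formula, the classical bilinear form of \cite[Chapter 7]{HV}, and an estimate of the rightmost characteristic root. The examples are built in three steps. First, short delays produce a very fast decay. For this we borrow from number theory the equation $tX=\tau*X$ of Wirsing, studied in \cite{GS}, whose model solution is Dickman's function \cite[Part III]{Te}. Next, a long delay, which imitates a neutral term, makes a narrow pulse recur a very large number of times. Finally, a fixed point argument removes exactly what is left between two successive pulses.

Section 2 fixes the notation. Section 3 treats time-invariant linear equations and defines $\kappa$. The theorems on the costate are stated in Section 4 and proved in Section 5.

\section{Notation}
Vectors carry the Euclidean norm and matrices the associated operator norm; both are written $|\cdot|$. Costates are row vectors.

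Measures and functions given on $[0,\infty)$ are extended by zero to $(-\infty,0)$. We write $H$ for the indicator function of $[0,\infty)$, $\delta_s$ for the Dirac mass at $s$, $*$ for convolution, and $\nu^{*j}$ for convolution powers, with $\nu^{*0}=\delta_0$. The Laplace transform of $\nu$ is $\widehat\nu(\lambda)=\int e^{-\lambda s}\nu(ds)$.

When $\nu$ is a scalar or matrix measure, $|\nu|$ is its variation measure. For $\beta\ge0$ we set
\[
\Vert\nu\Vert_\beta:=\int e^{\beta s}|\nu|(ds),\qquad \Vert\nu\Vert:=\Vert\nu\Vert_0,\qquad [y]_\beta:=\sup_t e^{\beta t}|y(t)|.
\]
A function is identified with the measure of which it is the density. We shall often use the inequalities $\Vert\nu*\nu'\Vert_\beta\le\Vert\nu\Vert_\beta\Vert\nu'\Vert_\beta$ and $[y*\nu]_\beta\le[y]_\beta\Vert\nu\Vert_\beta$.

The operator $L$ of \eqref{TI} is represented by a real $n\times n$ matrix measure $\mu$:
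\begin{equation}\label{riesz}
L\psi=-\int_{[0,r]}\mu(ds)\,\psi(-s).
\end{equation}
When $n=1$, $\Vert\mu\Vert$ is the operator norm $\Vert L\Vert$.

\section{Time-invariant linear functional differential equations}
\subsection{The fundamental solution}
Let $\mu$ be a finite real $n\times n$ matrix measure on $[0,\infty)$. Its support may be unbounded. We set
\[
M_\mu:=H*\mu,\qquad \Delta_\mu(\lambda):=\lambda I+\widehat\mu(\lambda),\qquad X_\mu:=HI+\sum_{j\ge1}(-1)^jH*M_\mu^{*j}.
\]
Since $M_\mu(t)=\mu([0,t])$, we have for $t\ge0$
\begin{equation}\label{bounds}
|M_\mu^{*j}(t)|\le\Vert\mu\Vert^j\frac{t^{j-1}}{(j-1)!},\qquad |X_\mu(t)|\le e^{\Vert\mu\Vert t}.
\end{equation}
The function $X_\mu$ is the fundamental solution. It is locally Lipschitz on $[0,\infty)$, $X_\mu(0)=I$, and $X_\mu'=-\mu*X_\mu=-X_\mu*\mu$ almost everywhere on $(0,\infty)$. Moreover $\widehat X_\mu=\Delta_\mu^{-1}$ for $\Re\lambda>\Vert\mu\Vert$. If $\mu$ is carried by $[0,1]$, an induction on $j$ gives
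\begin{equation}\label{smooth}
X_\mu\in C^j((j,\infty)),\qquad X_\mu^{(j)}=(-1)^jX_\mu*\mu^{*j}\ \text{ on }(j,\infty).
\end{equation}

\subsection{The trace function and the constant $\kappa$}
For $t\ge0$ we define
\begin{equation}\label{tau}
\tau_\mu(t):=1+\frac tn\sum_{j\ge1}\frac{(-1)^j}{j}\tr M_\mu^{*j}(t).
\end{equation}
This function is right-continuous, and \eqref{bounds} gives
\begin{equation}\label{taubound}
|\tau_\mu(t)-1|\le e^{\Vert\mu\Vert t}-1.
\end{equation}
We write $\Delta_\mu=\lambda(I+\widehat M_\mu)$ and differentiate the series of $\tr\log(I+\widehat M_\mu)$. This yields
\begin{equation}\label{logder}
\widehat\tau_\mu=\frac1n\,\frac{(\det\Delta_\mu)'}{\det\Delta_\mu}\qquad(\Re\lambda>\Vert\mu\Vert).
\end{equation}
When $n=1$, it follows that $-\widehat X_\mu'=\widehat\tau_\mu\widehat X_\mu$ and $\widehat\tau_\mu(1+\widehat M_\mu)=\Delta_\mu'/\lambda$. Hence, for $t\ge0$,
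\begin{gather}
tX_\mu(t)=(\tau_\mu*X_\mu)(t),\label{wirsing}\\
\tau_\mu(t)+(M_\mu*\tau_\mu)(t)=1-\int_{[0,t]}s\,\mu(ds).\label{volterra}
\end{gather}

We shall change the unit of time as follows. For $h>0$, let $\mu^{[h]}$ be $h$ times the image of $\mu$ under $s\mapsto s/h$. Then $\Vert\mu^{[h]}\Vert=h\Vert\mu\Vert$ and
\begin{equation}\label{scale}
X_{\mu^{[h]}}(t)=X_\mu(ht),\quad \tau_{\mu^{[h]}}(t)=\tau_\mu(ht),\quad \Delta_{\mu^{[h]}}(\lambda)=h\Delta_\mu(\lambda/h).
\end{equation}
The delay $r$ becomes $r/h$, so the product $r\Vert\mu\Vert$ is unchanged.

\begin{definition}\label{defk}
Let $\mathcal A$ be the set of the $a>0$ for which there is a real scalar measure $\mu$ on $[0,\infty)$ with $\Vert\mu\Vert\le1$ and $\tau_\mu=0$ on $[a,\infty)$. We set $\kappa:=1/\inf\mathcal A$.
\end{definition}

\begin{proposition}\label{kappa}
The set $\mathcal A$ is nonempty and $8/9<\kappa\le1$.
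\end{proposition}
\begin{proof}
Let $\mu=\mu^+-\mu^-$ be the Jordan decomposition of a scalar measure with $\Vert\mu\Vert\le1$. Suppose that $t_1:=\inf\{t\ge0:\tau_\mu(t)\le0\}<1$. Right-continuity gives $\tau_\mu(t_1)\le0$. Put $A:=\sup_{[0,t_1]}\tau_\mu\ge1$. By \eqref{volterra},
\[
\tau_\mu(t)=1-\int_{[0,t]}\Big(s+\int_0^{t-s}\tau_\mu\Big)\mu(ds),
\]
and for $t\le t_1$ the integrand lies in $[0,t_1A]$. Therefore $A\le1+t_1A\Vert\mu^-\Vert$ and $1\le t_1A\Vert\mu^+\Vert$. Together these give $A\le t_1A$, which is absurd. Thus $\mathcal A\subset[1,\infty)$.

We now construct an element of $\mathcal A$. Let $\theta(t)$ be $1$ on $[0,\frac12)$, $1-t$ on $[\frac12,1]$, and $0$ elsewhere. Let $\nu$ vanish on $(-\infty,1)$ and be the locally bounded solution of the Volterra equation
\begin{equation}\label{nu}
t\nu(t)=-\theta(t-\tfrac12)-\int_1^t\theta(t-s)\nu(s)\,ds\qquad(t\ge1).
\end{equation}
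Substitution shows that $\nu(t)=\frac12-t^{-2}$ on $[1,\frac32]$. For $t\ge\frac32$ we have $\frac32|\nu(t)|\le(\theta*|\nu|)(t)$. The integral $\int_{3/2}^\infty\theta(t-s)\,dt$ equals $s-\frac78$ if $1\le s\le\frac32$, and $\frac58$ if $s\ge\frac32$. Hence, for every $R>\frac32$,
\[
\Big(\frac32-\frac58\Big)\int_{3/2}^R|\nu|\le\int_1^{3/2}\Big(s-\frac78\Big)|\nu(s)|\,ds.
\]
Consequently
\[
\Vert\nu\Vert\le\frac87\int_1^{3/2}\Big|\frac s2-\frac1s\Big|ds=\frac87\Big(\ln\frac43-\frac3{16}\Big)<\frac18.
\]
Take $\mu:=\delta_{1/2}+\nu$. Equation \eqref{volterra} holds with $\theta$ in place of $\tau_\mu$. Indeed, both sides equal $1$ on $[0,\frac12)$ and $\frac12$ on $[\frac12,1]$, and on $[1,\infty)$ they are locally absolutely continuous with the same derivative, by \eqref{nu}. Uniqueness for Volterra equations gives $\tau_\mu=\theta$. By \eqref{scale} with $h=1/\Vert\mu\Vert$, the number $\Vert\mu\Vert<9/8$ belongs to $\mathcal A$.
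\end{proof}

\subsection{Rates of decay}
The next two propositions show that $\kappa$ governs the fastest possible decay of a scalar fundamental solution.

\begin{proposition}\label{root}
Assume either that $c>\kappa$ and $n=1$, or that $c>1/\ln2$ and $n$ is arbitrary. There is $K_0$, depending only on $c$, with the following property. If $K\ge K_0$, if $\mu$ is carried by $[0,1]$ and if $\Vert\mu\Vert\le K$, then $\det\Delta_\mu$ has a zero $\lambda$ with $\Re\lambda\ge-cK\ln K$.
\end{proposition}
\begin{proof}
Suppose the contrary. By \eqref{scale} there is a sequence of values $K\to\infty$, and for each of them a measure $\mu_K$ on $[0,K]$, such that $\Vert\mu_K\Vert\le1$ and $D:=\det\Delta_{\mu_K}$ has no zero in $\Re\lambda\ge-\sigma$, where $\sigma:=c\ln K$. In the second case $n$ may depend on $K$.

Fix $\lambda_0$ with $\Re\lambda_0=2$. On the disc $|\lambda-\lambda_0|\le R:=\sigma+2$, let $\Phi$ be the branch of $\frac1n\log(D/D(\lambda_0))$ which vanishes at $\lambda_0$. Bounding singular values, we get
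\[
|D(\lambda_0)|^{1/n}\ge|\lambda_0|-1\ge1,\qquad |D(\lambda)|^{1/n}\le|\lambda_0|+R+e^{K\sigma}.
\]
Thus $\Re\Phi\le\ln(\sigma+4+e^{K\sigma})\le2K\sigma$ for large $K$. By Carath\'eodory's inequality, the $j$-th Taylor coefficient of $\Phi$ at $\lambda_0$ has modulus at most $4K\sigma R^{-j}$. So $|\Phi'|\le4K\sigma R$ when $|\lambda-\lambda_0|\le R-1$. As $\lambda_0$ is arbitrary,
\begin{equation}\label{strip}
\Big|\frac{D'(\lambda)}{nD(\lambda)}\Big|\le4K\sigma(\sigma+2)\qquad(1-\sigma\le\Re\lambda\le2).
\end{equation}

Let $\psi$ be smooth with compact support in $[a,\infty)$, where $a>1/c$. Set $\Psi(\lambda):=\int\psi(t)e^{\lambda t}dt=\lambda^{-2}\int\psi''(t)e^{\lambda t}dt$. By \eqref{logder} and Parseval's formula,
\[
\int\tau_{\mu_K}\psi=\frac1{2\pi i}\int_{\Re\lambda=2}\frac{D'(\lambda)}{nD(\lambda)}\Psi(\lambda)\,d\lambda.
\]
By \eqref{strip} we can move the line of integration to $\Re\lambda=1-\sigma$. For $\sigma\ge2$ we obtain
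\begin{equation}\label{weak}
\Big|\int\tau_{\mu_K}\psi\Big|\le2\sigma(\sigma+2)\,e^a\Vert\psi''\Vert\,K^{1-ac}\longrightarrow0.
\end{equation}

If $c>1/\ln2$, we choose $\psi\ge0$, not identically zero, with support in $(1/c,\ln2)$. Then \eqref{taubound} gives $\int\tau_{\mu_K}\psi\ge\int(2-e^t)\psi(t)\,dt>0$, which contradicts \eqref{weak}.

If $n=1$ and $c>\kappa$, we use Helly's selection theorem. Along a subsequence, $M_{\mu_K}$ converges almost everywhere to $M_\mu$, for some measure $\mu$ on $[0,\infty)$ with $\Vert\mu\Vert\le1$. By \eqref{bounds}, \eqref{tau} and dominated convergence, $\int\tau_{\mu_K}\psi\to\int\tau_\mu\psi$. So \eqref{weak} and right-continuity give $\tau_\mu=0$ on $[1/c,\infty)$. Hence $1/c\in\mathcal A$, which contradicts $c>\kappa$.
\end{proof}

\begin{proposition}\label{fast}
Let $0<c<\kappa$. For every sufficiently large real $k$, there is a real scalar measure $\mu_0$ on $[0,1]$ such that $\Vert\mu_0\Vert\le k$ and
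\[
|X_{\mu_0}(t)|\le e^k\,e^{-(ck\ln k)t}\qquad(t\ge0).
\]
\end{proposition}
\begin{proof}
Choose $a\in\mathcal A$ with $ac<1$, and a measure $\mu$ as in Definition \ref{defk}. Write $X=X_\mu$ and $\tau=\tau_\mu$. Differentiating \eqref{volterra}, we get
\begin{equation}\label{tail}
t\,\mu(dt)=-(\tau*\mu)(t)\,dt\quad\text{on }(a,\infty).
\end{equation}
For $\beta>0$ put $t_\beta:=a+2e^{a\beta}\Vert\tau\Vert$, so that $\Vert\tau\Vert_\beta\le t_\beta/2$. For $R>t_\beta$, \eqref{tail} and \eqref{wirsing} give
\begin{gather*}
\int_{(t_\beta,R]}e^{\beta t}|\mu|(dt)\le\frac12\int_{[0,R]}e^{\beta t}|\mu|(dt),\\
\sup_{t_\beta\le t\le R}e^{\beta t}|X(t)|\le\frac12\sup_{0\le t\le R}e^{\beta t}|X(t)|.
\end{gather*}
Therefore $\Vert\mu\Vert_\beta\le2e^{\beta t_\beta}$ and, by \eqref{bounds}, $[X]_\beta\le e^{(\beta+1)t_\beta}$.

Take $\gamma:=c\ln k$ and $\beta:=\gamma+1$. Then $(\beta+1)t_\beta=O(k^{ac}\ln k)=o(k)$, so $\Vert\mu\Vert_\beta$ and $[X]_\beta$ are at most $e^{k/3}$ for large $k$. Let $\nu$ be the restriction of $\mu$ to $(k,\infty)$. We have $\Vert\nu\Vert_\gamma\le e^{-2k/3}$ and $\Vert X\Vert_\gamma\le[X]_\beta$, hence $\Vert X*\nu\Vert_\gamma\le e^{-k/3}$. Comparison of Laplace transforms shows that
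\[
X_{\mu-\nu}=\sum_{j\ge0}X*(X*\nu)^{*j}.
\]
Thus $[X_{\mu-\nu}]_\gamma\le2e^{k/3}\le e^k$ for large $k$. We take $\mu_0:=(\mu-\nu)^{[k]}$.
\end{proof}

\section{Zeros of the costate}
Under \eqref{TI}, the kernel of the variation of constants formula for the linearized equation is $X_\mu(t-s)$, with $\mu$ given by \eqref{riesz}. The costate of \cite[formula (5.14)]{BK}, associated with multipliers $\lambda_j$, is therefore
\begin{equation}\label{costate}
p(t)=p(T)X_\mu(T-t),\qquad p(T)=\sum_{j=0}^{n_i+n_e}\lambda_jDg^j(\overline x(T)).
\end{equation}
The qualification condition (QC) of \cite{BK} says that this sum is nonzero for every nonzero list of multipliers which satisfies the sign and slackness conditions. Our upper bounds use only \eqref{costate} and $p(T)\ne0$.

\begin{theorem}\label{upper}
For every $\varepsilon>0$ there is $K_0$ with the following property. Let $n=1$, let \eqref{TI} hold, let $K\ge\max\{K_0,r\Vert L\Vert\}$, and let $p$ be a costate \eqref{costate} with $p(T)\ne0$. Then
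\begin{enumerate}
\item[(NV)] $p$ does not vanish identically on $[t,\min\{t+r,T\}]$ for any $t\in[0,T]$;
\item[(FZ)] $p$ has only finitely many zeros $t\in[0,T]$ with $T-t\ge rK^{(\kappa+\varepsilon)K}$.
\end{enumerate}
\end{theorem}

Conclusion (NV) is (A2), which in this setting follows from the classical spectral theory. Conclusion (FZ) is the improvement. Our main result shows that neither the length of the window in (NV) nor the exponent in (FZ) can be reduced, and that one example limits both.

\begin{theorem}\label{lower}
For every $\varepsilon\in(0,\frac12)$ there is $K_0$ with the following property. For all $K\ge K_0$, $r>0$ and $F\in C^\infty(\R,\R)$, there exist a scalar operator $L$ with $r\Vert L\Vert\le K$, a horizon $T\ge r+rK^{(\kappa-\varepsilon)K}$, a continuous function $\omega$ and a number $\eta>0$ such that the problem
\begin{equation}\label{example}
\text{maximize }x(T),\qquad x'(t)=Lx_t+\omega(t)u(t),\quad |u(t)|\le1,\quad x_0=0,
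\end{equation}
has the optimal control $\overline u\equiv1$, satisfies {\rm(QC)} and \eqref{TI}, and has a costate, unique up to a positive factor, with
\[
p(T)=1,\qquad p(t)=\eta F(t)\quad\text{for }0\le t\le(1-\varepsilon)r.
\]
\end{theorem}

For $0\le\gamma<1$, let $\Theta_\gamma(K)$ be the supremum of $(T-t)/r$ over all scalar problems satisfying \eqref{TI} with $r\Vert L\Vert\le K$, all costates with $p(T)\ne0$, and all non-isolated zeros $t\ge\gamma r$ of $p$ such that $p=0$ on $[t-\gamma r,t]$. The two theorems, the second with $F=0$, give at once the following limit.

\begin{corollary}
For every $\gamma\in[0,1)$, $\displaystyle\lim_{K\to\infty}\frac{\ln\Theta_\gamma(K)}{K\ln K}=\kappa$.
\end{corollary}

In arbitrary dimension we have the following bound, whose constants do not depend on $n$.

\begin{theorem}\label{dim}
There is an absolute constant $K_0$ with the following property. Let $n\ge1$, let \eqref{TI} hold, and let $K\ge\max\{K_0,r\Vert\mu\Vert\}$. Then there is a unit vector $\xi\in\CC^n$, depending only on $L$ and $K$, such that every costate \eqref{costate} with $p(T)\xi\ne0$ has only finitely many zeros $t\in[0,T]$ with
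\[
T-t\ge r\max\Big\{K^{3K/2},\ \ln\frac{|p(T)|}{|p(T)\xi|}\Big\}.
\]
\end{theorem}

Taking $n$ uncoupled copies of the equation of Theorem \ref{lower}, one sees that in no dimension can $3/2$ be replaced by a number smaller than $\kappa$.

\begin{remark}
The factor $\omega$ in \eqref{example} serves only to guarantee an optimal control which is piecewise continuous. Take instead $\omega\equiv1$ and allow measurable controls. The problem is then autonomous, and $x(T)=\int_0^Tp(t)u(t)\,dt$ with $p(t)=X_\mu(T-t)$. By the proof of (FZ), outside the terminal layer the optimal control is unique almost everywhere, and it is bang-bang with finitely many switchings. With the operator of Theorem \ref{lower}, the choice $F=0$ leaves the optimal control completely free on $[0,(1-\varepsilon)r]$. The choice $F(t)=e^{-1/t^2}\sin(1/t)$ forces infinitely many switchings near $t=0$.
\end{remark}

\begin{remark}\label{need}
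Hypothesis \eqref{TI} cannot be dropped. Let $T>3r$, and let $a$ be continuous, zero outside $[T-r,T]$, with $0\le a\le2/r$ and $\int a=1$. We maximize $x(T)$ for $x'(t)=-a(t)x(t-r)+u(t)$, $|u|\le1$, $x_0=0$. Then (QC) holds and
\[
x(T)=\int_0^T\Big(1-\int_{t+r}^\infty a\Big)u(t)\,dt.
\]
The control equal to $0$ before $T-2r$ and to $1$ afterwards is optimal. For this control the maximum condition forces $p=0$ on $[0,T-2r)$. So (A2) does not hold in the full generality of \cite{BK}. The mechanism is the well-known one of finite-time extinction, as in \cite{WY}.

Nor can the condition on $p(T)$ be dropped from Theorem \ref{dim}. For Popov's three-dimensional system \cite{Po} there is $q\ne0$ with $qX_\mu(t)=0$ for all $t\ge2r$.
\end{remark}

\section{Proof of the theorems}
\subsection{The upper bounds}
In the next two lemmas, $\mu$ is carried by $[0,1]$ and $\Vert\mu\Vert\le K$, with $K\ge1$. We assume that $\Delta_\mu(\lambda)\xi=0$, where $|\xi|=1$, $\Re\lambda\ge-\sigma$ and $\sigma\ge0$. We fix a unit row vector $q$ and set $y:=qX_\mu$.

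\begin{lemma}\label{form}
For every $t\ge0$,
\[
|q\xi|\,e^{-\sigma t}\le(1+Ke^\sigma)\sup_{[t-1,t]}|y|.
\]
\end{lemma}
\begin{proof}
Set
\[
\Gamma(t):=\int_{[0,1]}\Big(\int_{t-s}^te^{\lambda(t-s-\alpha)}y(\alpha)\,d\alpha\Big)\mu(ds)\,\xi.
\]
This function is locally Lipschitz and $\Gamma(0)=0$. For almost every $t>0$,
\[
\Gamma'=\lambda\Gamma+y\,\widehat\mu(\lambda)\xi-(y*\mu)\xi=\lambda\Gamma-\lambda y\xi+y'\xi.
\]
Hence $y(t)\xi-\Gamma(t)=e^{\lambda t}q\xi$. Since $-1\le t-s-\alpha\le0$ in the integral, we have $|\Gamma(t)|\le Ke^\sigma\sup_{[t-1,t]}|y|$, and the result follows.
\end{proof}

\begin{lemma}\label{taylor}
Let $B:=Ke^{K+\sigma}$. If $t_0\ge22B$ is a non-isolated zero of $y$, then $|q\xi|<e^{-t_0}$.
\end{lemma}
\begin{proof}
Let $j$ be the integer such that $t_0-2\le j<t_0-1$. Then $j\ge e^3B$. By \eqref{smooth}, $y$ is of class $C^j$ in a neighborhood of $[t_0-1,t_0]$. As the zero $t_0$ is not isolated, all the derivatives of $y$ of order at most $j$ vanish there. Taylor's formula, \eqref{smooth} and \eqref{bounds} give
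\[
\sup_{[t_0-1,t_0]}|y|\le K^je^{Kt_0}/j!.
\]
We have $1+Ke^\sigma\le B$ and $K^je^{(K+\sigma)t_0}\le B^{j+2}$. So Lemma \ref{form} gives
\[
|q\xi|\le\frac{B^{j+3}}{j!}\le B^3\Big(\frac{eB}{j}\Big)^j\le B^3e^{-2j}.
\]
Finally $e^j\ge j^3/6>e^2B^3$, so the last term is smaller than $e^{-j-2}\le e^{-t_0}$.
\end{proof}

\noindent{\bf End of the proof of Theorems \ref{upper} and \ref{dim}.}
By \eqref{scale} we may assume that $r=1$. With $q:=p(T)/|p(T)|$ we have $p(t)=|p(T)|\,y(T-t)$. We apply Proposition \ref{root} with $c=\kappa+\varepsilon/2$ for Theorem \ref{upper}, and with $c=1.45>1/\ln2$ for Theorem \ref{dim}. It provides $\lambda$ and $\xi$ as above, with $\sigma=cK\ln K$. For large $K$, the number $22B=22Ke^KK^{cK}$ is at most $K^{(\kappa+\varepsilon)K}$ in the first case, and at most $K^{3K/2}$ in the second.

When $n=1$ we have $|q\xi|=1$, and (NV) follows from Lemma \ref{form}. In both cases, Lemma \ref{taylor} shows that every zero of $p$ in the indicated range is isolated. These zeros form a compact set, so they are finitely many. \qed

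\subsection{Inversion of a moving average}
Let $S=[b,d]$ be a compact interval, let $\beta\ge0$, and let $N\ge1$ be an integer. For $Y\in C^j(S)$ we set
\[
|Y|_j:=\max_{0\le\alpha\le j}\ \sup_{t\in S}e^{\beta t}|Y^{(\alpha)}(t)|.
\]
Let $\Pi$ be $N$ times the indicator function of $[0,1/N]$. The following lemma rests on the classical summation of difference equations, for which see \cite{No}. What matters is that its constant depends neither on $N$ nor on $\beta$.

\begin{lemma}\label{inverse}
Let $A:=1+2e^{d-b}$. For every integer $i\ge0$ there is a linear map $R_i:C^{i+2}(S)\to C^2(S)$ such that
\[
|R_iY|_2\le A^{i+1}|Y|_{i+2},\qquad (\Pi^{*i}*R_iY)(t)=Y(t)\quad\text{when }b+i/N\le t\le d.
\]
\end{lemma}
\begin{proof}
Put $\ell:=d-b$. For a $C^1$ function $W$ on $[b,\infty)$ which vanishes on $[d,\infty)$, define
\[
QW(t):=-\frac1N\sum_{j\ge1}W'(t+j/N).
\]
The function $QW$ also vanishes on $[d,\infty)$. The operator $Q$ loses one derivative and commutes with differentiation. The sum has at most $\ell N$ nonzero terms, so $\sup_{[t,\infty)}|QW|\le\ell\sup_{[t,\infty)}|W'|$. By telescoping, $\Pi*QW=W$ on $[b+1/N,\infty)$.

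On polynomials, convolution with $\Pi$ is the operator $(1-e^{-\partial/N})/(\partial/N)$, where $\partial=d/dt$. Its inverse is $E(\partial/N)$, where
\[
E(z):=\frac z{1-e^{-z}}=1+\frac z2+\frac{z^2}{12}-\frac{z^4}{720}+\cdots.
\]
The sum of the moduli of these coefficients is $\frac52-\frac12\cot\frac12<2$.

Let $P$ be the Taylor polynomial of order $i+2$ of $Y$ at $d$. Let $W:=Y-P$ on $S$ and $W:=0$ on $[d,\infty)$, so that $W$ is of class $C^{i+2}$ on $[b,\infty)$. We define
\[
R_iY:=Q^iW+E(\partial/N)^iP.
\]
The required identity follows from the two previous paragraphs.

For the estimate, fix $t\in S$ and put $C:=e^{-\beta t}|Y|_{i+2}$. The derivatives of $Y$ of order at most $i+2$ are bounded by $C$ on $[t,d]$. Hence all the derivatives of $P$ are bounded by $e^\ell C$ on $S$, and those of $W$ of order at most $i+2$ are bounded by $(1+e^\ell)C$ on $[t,\infty)$. For $\alpha\le2$ we obtain
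\[
|(R_iY)^{(\alpha)}(t)|\le\big(\ell^i(1+e^\ell)+2^ie^\ell\big)C\le A^{i+1}C.\qedhere
\]
\end{proof}

\subsection{The examples}
We fix $c\in(0,\kappa)$ and two integers $b\ge10$ and $m\ge b+5$. The parameter $k$ will be large. The threshold for $k$ and the constants in the symbols $O(\cdot)$ depend only on $c$, $b$ and $m$. Let $\mu_0$ be given by Proposition \ref{fast}, and write $X_0:=X_{\mu_0}$. We set
\begin{equation}\label{param}
\sigma:=ck\ln k,\quad \beta:=\Big(1-\frac9b\Big)\sigma,\quad \rho:=e^{-\beta m},\quad N:=\lfloor1/\rho\rfloor,\quad S:=[b,m-1].
\end{equation}
We have $\rho\le e^{-\sigma}$ and, for large $k$, $k\le e^k\le e^\sigma$. The norms $|\cdot|_j$, the kernel $\Pi$ and the maps $R_i$ refer to these values of $S$, $\beta$ and $N$.

Let $\mathcal B$ be the set of the real functions $v\in C^2(\R)$ which vanish outside $S$ and satisfy $|v|_2\le e^{-3\sigma}$. It is complete for the norm $|\cdot|_2$. With any $v\in C^2(\R)$ vanishing outside $S$ we associate $w:=v'+\mu_0*v$. This function is of class $C^1$, it is carried by $[b,m]$, and $X_0*w=v$. For large $k$,
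\begin{equation}\label{w}
\max\{\Vert w\Vert_\beta,\Vert w'\Vert_\beta\}\le m(1+ke^\sigma)|v|_2\le e^{2\sigma}|v|_2.
\end{equation}
For $v\in\mathcal B$ we define
\[
G:=\rho\,\delta_m*\Pi+\frac{w}{N+1},\qquad \mu_v:=\mu_0-G'-\mu_0*G,
\]
where the distributional derivative $G'$ is a measure. The first term of $G$ creates the recurring pulse, and the second is the correction to be determined.

We also set
\[
c_{j,l}:=\binom{j+l}{l}(N+1)^{-l},\qquad V_l(v):=v*w^{*(l-1)}\qquad(j\ge0,\ l\ge1).
\]
Since $\binom{j+l}l\le(j+1)^l$, we have $0<c_{j,l}\le1$ for $j\le N$. Moreover $c_{N,1}=1$. The function $V_l(v)$ is of class $C^{l+1}$ and is carried by $[lb,lm]$. For $0\le i\le N$ and $t\in S$, let
\begin{equation}\label{Z}
Z_i(v)(t):=X_0(im+t)+\sum_{l\ge\max\{2,\,i+1\}}c_{N-i,l}\,V_l(v)(im+t).
\end{equation}
This sum has finitely many nonzero terms. Since $im+b>i+2$, \eqref{smooth} shows that $Z_i(v)\in C^{i+2}(S)$.

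\begin{lemma}\label{expand}
Let $k$ be large and let $v\in\mathcal B$. Then $\mu_v$ is carried by $[0,m+2]$ and $\Vert\mu_v\Vert\le k+3$. For $b+2\le t\le m-2$,
\begin{equation}\label{late}
X_{\mu_v}(Nm+t)=\rho^N\Big(\Pi^{*N}*\Big(v+\sum_{i=0}^N\rho^{-i}R_iZ_i(v)\Big)\Big)(t).
\end{equation}
\end{lemma}
\begin{proof}
The function $G$ is carried by $[b,m+1]$, which gives the assertion on the support. By \eqref{w}, $\Vert G\Vert\le2e^{-\sigma}$ and $\Vert G'\Vert\le2\rho N+e^{-\sigma}$. Hence
\[
\Vert\mu_v\Vert\le k+2+(2k+1)e^{-\sigma}\le k+3.
\]

By construction, $\Delta_{\mu_v}=\Delta_{\mu_0}(1-\widehat G)$. Thus $X_{\mu_v}=\sum_{j\ge0}X_0*G^{*j}$, and this sum is locally finite. The binomial formula and the identity $X_0*w=v$ give
\[
X_{\mu_v}=\sum_{j\ge0}\rho^j\,\delta_{jm}*\Pi^{*j}*Y_j,\qquad Y_j:=X_0+\sum_{l\ge1}c_{j,l}V_l(v).
\]
At the time $Nm+t<(N+1)m$, only the indices $j=N-i$ with $0\le i\le N$ contribute. On $S$ we have $Y_N=v+Z_0(v)$, because $c_{N,1}=1$. For $i\ge1$ we have $Y_{N-i}(im+\cdot)=Z_i(v)$ on $S$, because $V_l(v)$ vanishes on $im+S$ when $l\le i$. The kernel $\Pi^{*(N-i)}$ is carried by $[0,1-i/N]$, and $[t-1,t]\subset S$. Therefore
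\[
X_{\mu_v}(Nm+t)=\rho^N(\Pi^{*N}*v)(t)+\sum_{i=0}^N\rho^{N-i}\big(\Pi^{*(N-i)}*Z_i(v)\big)(t).
\]
By Lemma \ref{inverse}, $Z_i(v)=\Pi^{*i}*R_iZ_i(v)$ on $[t-1+i/N,t]$. This gives \eqref{late}.
\end{proof}

\begin{lemma}\label{fixed}
Let $k$ be large. For every real $F_1\in C^\infty(S)$ there exist $v\in\mathcal B$ and $\eta>0$ such that
\[
X_{\mu_v}(Nm+t)=\eta F_1(t)\qquad(b+2\le t\le m-2).
\]
\end{lemma}
\begin{proof}
Fix a smooth function $\chi$, depending only on $b$ and $m$, with support in $(b,m-1)$ and equal to $1$ on $[b+1,m-2]$. By Leibniz's formula, $|\chi Y|_2\le C_\chi|Y|_2$ with $C_\chi$ independent of $k$. For $\eta_1>0$ we define on $\mathcal B$
\[
\mathcal T(v):=\chi\cdot\Big(\eta_1R_NF_1-\sum_{i=0}^N\rho^{-i}R_iZ_i(v)\Big),
\]
extended by zero outside $S$. We show that $\mathcal T$ is a contraction of $\mathcal B$. Both estimates below use the identity $\rho^{-i}e^{\beta t}=e^{\beta(im+t)}$.

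We first bound $\mathcal T(0)$. Let $\alpha\le i+2$, $t\in S$ and $s:=im+t$. By \eqref{smooth} and Proposition \ref{fast},
\[
|X_0^{(\alpha)}(s)|\le k^\alpha e^ke^{-\sigma(s-\alpha)}\le e^{(2\alpha+1)\sigma}e^{-\sigma s}\le e^{5(i+1)\sigma}e^{-\sigma s}.
\]
As $s\ge(i+1)b$, we have $(\sigma-\beta)s\ge9(i+1)\sigma$. Thus $\rho^{-i}|Z_i(0)|_{i+2}\le e^{-4(i+1)\sigma}$, and Lemma \ref{inverse} gives
\begin{equation}\label{T0}
|\mathcal T(0)|_2\le C_\chi\eta_1|R_NF_1|_2+C_\chi\sum_{i\ge0}(Ae^{-4\sigma})^{i+1}.
\end{equation}
The last term is $O(e^{-4\sigma})$.

We next bound the Lipschitz constant. The map $V_l$ is the restriction to the diagonal of the $l$-linear map $(v_1,\dots,v_l)\mapsto v_1*w_2*\cdots*w_l$, where $w_j:=v_j'+\mu_0*v_j$. To take a derivative of order $\alpha\le l+1$, we put at most two derivatives on $v_1$ and at most one on each $w_j$. By \eqref{w},
\[
\big[(v_1*w_2*\cdots*w_l)^{(\alpha)}\big]_\beta\le e^{2(l-1)\sigma}\prod_{j=1}^l|v_j|_2.
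\]
For $v,\tilde v\in\mathcal B$ and $l\ge i+1$, changing one argument at a time, we deduce that
\[
\rho^{-i}\big|\big(V_l(v)-V_l(\tilde v)\big)(im+\cdot)\big|_{i+2}\le l\,e^{-(l-1)\sigma}|v-\tilde v|_2.
\]
By \eqref{Z} and Lemma \ref{inverse}, the Lipschitz constant of $\mathcal T$ on $\mathcal B$ is at most
\begin{equation}\label{lip}
C_\chi\sum_{l\ge2}\sum_{i=0}^{l-1}A^{i+1}l\,e^{-(l-1)\sigma}\le C_\chi\sum_{l\ge2}l^2A^le^{-(l-1)\sigma}=O(e^{-\sigma}).
\end{equation}

We take $k$ so large that \eqref{lip} is at most $\frac12$ and the last term of \eqref{T0} is at most $\frac14e^{-3\sigma}$. This does not involve $F_1$. Then we take $\eta_1$ so small that $|\mathcal T(0)|_2\le\frac12e^{-3\sigma}$. Now $\mathcal T$ maps $\mathcal B$ into itself and is a contraction, so it has a fixed point $v$. On $[b+1,m-2]$ this function satisfies
\[
v+\sum_{i=0}^N\rho^{-i}R_iZ_i(v)=\eta_1R_NF_1.
\]
Formula \eqref{late} and Lemma \ref{inverse} give the conclusion, with $\eta:=\rho^N\eta_1$.
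\end{proof}

\noindent{\bf End of the proof of Theorem \ref{lower}.}
Given $\varepsilon$, we choose $c<\kappa$, then $b$, then $m$, in such a way that
\[
c_1:=c\Big(1-\frac9b\Big)\frac m{m+2}>\kappa-\varepsilon,\qquad \frac{m-b-4}{m+2}\ge1-\varepsilon.
\]
By \eqref{scale}, it is enough to construct $L$ and $T$ when $r=m+2$. For large $K$ we put
\[
k:=\frac K{m+2}-3,\qquad T:=Nm+m-2.
\]
By \eqref{param}, $\ln(T/r)\sim\beta m\sim c_1K\ln K$ as $K\to\infty$. Hence $T\ge r+rK^{(\kappa-\varepsilon)K}$ as soon as $K$ exceeds a bound which depends only on $\varepsilon$.

We apply Lemma \ref{fixed} with $F_1(t):=F(m-2-t)$, and we define $L$ from $\mu_v$ by \eqref{riesz}. Lemma \ref{expand} gives $r\Vert L\Vert\le K$. The function $p(t):=X_{\mu_v}(T-t)$ is continuous on $[0,T]$, and $p(T)=1$. It equals $\eta F$ on $[0,m-b-4]$, and this interval contains $[0,(1-\varepsilon)r]$.

It remains to define the control problem. We set
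\[
\omega(t):=p(t)+\operatorname{dist}\big(t,\{s\in[0,T]:p(s)\ne0\}\big).
\]
This function is continuous and $p\,\omega=p^2$. It vanishes on no interval, so the control still acts on the state on the intervals where $p=0$. The data of \eqref{example} satisfy the hypotheses of Section 1, including \eqref{TI}. By the variation of constants formula,
\[
x(T)=\int_0^Tp(t)^2u(t)\,dt,
\]
so $\overline u\equiv1$ is optimal. There is no terminal constraint and $Dg^0=1$. Hence (QC) holds, the only multiplier $\lambda_0$ is positive, and the costate \eqref{costate} is $\lambda_0p$. \qed

\end{document}
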